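\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\title{\textbf{Shadow Tomography of a Running Experiment,\\
and the Optimal Read-Once Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many times an unknown quantum experiment must be run in order to estimate an
observable at each of its $m$ time steps to within $\epsilon$. We show that the answer is
$\tilde\Theta(\sqrt m/\epsilon)$ for $m^{-1/16}\le\epsilon\le1/4$. The dynamics may be noisy,
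non-Markovian and of any dimension. Our algorithm is efficient, performs the runs one after
another, and keeps $m+1$ qubits of memory. For a state that does not evolve, it is a read-once
shadow tomography algorithm that improves the best known rate, $\sqrt m/\epsilon^2$, by a factor
of $1/\epsilon$ up to logarithms. We prove that the new rate is optimal there too: with a quantum
memory of any dimension-independent size, the copies must be read $\Omega(\sqrt m/\epsilon)$
times, even if they can be revisited. The algorithm measures its own back-action in advance and
cancels it by vector balancing.
\end{abstract}

\section{Introduction}

Suppose that a random process runs for $m$ steps, and we want the expected value of a bounded
quantity at every step, each to within $\epsilon$. Watching a classical process does not change
it. We therefore record a few whole trajectories and average them, and $O(\log m/\epsilon^2)$
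runs suffice.

The quantum version of the problem reads as follows.
\begin{center}
\textit{An experiment applies unknown channels $\Phi_1,\dots,\Phi_m$ to an unknown state $\rho$,
and we may probe the system after each one. Given observables $M_j$ with $\norm{M_j}\le1$,
estimate every $\mu_j=\Tr[M_j\,\Phi_j\cdots\Phi_1(\rho)]$ to within $\epsilon$.}
\end{center}
The $\mu_j$ refer to the \emph{undisturbed} experiment, and a probe at one time changes what
happens later. The usual remedy is to measure once and restart, which takes about $m/\epsilon^2$
runs. How many are really needed?

When every $\Phi_j$ is the identity, this is Aaronson's \emph{shadow tomography}~\cite{Aar}. The
first dimension-independent improvement on restarting is due to Sinha~\cite{Sin}, who used
$O(\sqrt m\log m/\epsilon^2)$ copies. Sinha's algorithm couples each observable weakly to pointer
qubits that are shared by all the copies. It is a \emph{read-once} circuit: each copy is
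discarded before the next arrives, and the size of the memory does not depend on the dimension.

Next, Chen, O'Donnell, Pelecanos and Wright~\cite{COPW} obtained $O(\sqrt m/\epsilon^2)$, even
for adaptively chosen observables. Both algorithms are stated for a fixed state, but they use the
observables once and in order, so the dilation in Section~\ref{sec:prelim} carries them over to
experiments. As far as we know, $\sqrt m/\epsilon^2$ is the best available rate both for
experiments and for read-once circuits with dimension-independent memory.

More recently, Jeronimo, Huang and Liu~\cite{JHL} and Grewal, Pelecanos, Spilecki, Tang and
Wright~\cite{GPSTW} showed that $O(\log^2m/\epsilon^2)$ copies of a fixed state suffice in every
dimension. Li~\cite{Li} achieved $O(\log^5m/\epsilon^2)$ in polynomial time. These algorithms
hold many copies together and have all the observables available at once. One might now suspect
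that the square root in~\cite{Sin} was an artifact of the method.

We show that in both restricted settings the square root is necessary, while the second factor of
$1/\epsilon$ is not. Throughout, $\tilde O$ hides powers of $\log(m/\epsilon)$.

\begin{theorem}\label{thm:alg}
Let $0<\epsilon,\delta\le1/2$. There is an algorithm that, for every experiment, estimates all
the $\mu_j$ to within $\epsilon$ with probability at least $1-\delta$, using
\[
n=\tilde O\!\left(\left(\frac{\sqrt m}{\epsilon}+\frac1{\epsilon^{9}}\right)\log\frac1\delta\right)
\]
runs. It has the following properties.
\begin{itemize}
\item The runs take place one after another, and the quantum memory has $m+1$ qubits.
\item At time $j$ of a run, the only operation on the system is one gate
$\exp(-\ii D\otimes M_j)$, where $D$ is a real diagonal matrix on two memory qubits.
\item All other processing takes time polynomial in $m$, $1/\epsilon$ and $\log(1/\delta)$.
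\end{itemize}
\end{theorem}

The first term dominates when $\epsilon\ge m^{-1/16}$, and it cannot be improved. In both of our
lower bounds, each estimate only has to be accurate with probability $2/3$ on its own.

\begin{theorem}\label{thm:exp}
Let $\epsilon\le1/4$. There is a family of three-qubit experiments, with one accessible qubit, on
which every algorithm needs at least $\sqrt m/(36\epsilon)$ runs. This holds even with unlimited
quantum memory and with runs performed in parallel. If the runs take place one after another and
only classical information passes between them, then at least $m/(36\epsilon)^2$ are needed.
\end{theorem}

Thus the logarithmic dependence on $m$, which survives the passage from distributions to quantum
states, does not survive the passage to quantum dynamics. Moreover, in the worst case, weak
measurements improve on restarting only if the probes stay coherent from run to run. When they
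do, the gain is quadratic in both parameters.

The same rate governs a fixed state with known observables. Say that a circuit \emph{reads} a
copy when it applies an arbitrary operation to that copy and its memory. Classical memory is free.

\begin{theorem}\label{thm:static}
Let $\epsilon\le1/1200$ and $d\ge\max\{20,m2^q\}$. There are $m$ observables of norm at most $1$
on $\mathbb C^d$ with the following property. Any shadow tomography algorithm for them that moves
at most $q$ qubits in total to and from each copy makes at least $\sqrt m/(3600\epsilon)$ reads.
\end{theorem}

A read-once circuit with $s$ qubits of memory has $q=2s$. So no dimension-independent memory,
however large as a function of $m$ and $\epsilon$, brings its sample complexity below
$\Omega(\sqrt m/\epsilon)$. In particular, Sinha's circuit is optimal up to a logarithm at
constant accuracy. A circuit that revisits copies and makes $T$ reads has $q\le2sT$, so the bound
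applies to it as well once $d$ is large. In the range $\epsilon\ge m^{-1/16}$, revisiting
therefore saves at most logarithmic factors in the number of reads.

Some additive term in Theorem~\ref{thm:alg} is necessary, because a single biased coin already
needs $\Omega(1/\epsilon^2)$ runs. We do not know whether $\epsilon^{-9}$ can be replaced by
$\epsilon^{-2}$, and we have not optimized the logarithms, whose powers are large.

\paragraph{Other related works:}
Huggins et al.~\cite{Hug} reach the rate $\tilde O(\sqrt m/\epsilon)$ given a state preparation
unitary and its inverse. We have neither. Mujal et al.~\cite{Muj} compare restarting with weak
monitoring in quantum reservoir computing. Chen, Cotler, Huang and Li~\cite{CCHL} prove a lower
bound for Pauli observables with $s$ qubits of memory. It decays exponentially in $s$ and is
trivial for $s\ge\log_2m$. Tao and Shen~\cite{TS1,TS2} bound read-once protocols through a
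rank-constrained profile of the observables, which is closely related to the quantity in
Lemma~\ref{lem:random}. Their tight rates concern memories of $O(\log\log d)$ qubits. We credit
borrowed techniques where we use them.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Experiments.}
All spaces are finite-dimensional. We write $\norm\cdot$ for the Euclidean and operator norms and
$\norm\cdot_F$ for the Frobenius norm. Inner products are linear in the second argument. A
\emph{run} starts from a fresh $\rho$ and pauses after each $\Phi_j$. During the pause the
algorithm may act jointly on its memory and on an accessible subsystem, on which $M_j$ acts. The
rest of the system is hidden, so non-Markovian dynamics are included. Several runs may be in
progress together, and they are advanced in an order fixed by the circuit.

\paragraph{Kicks.}
Dilate the channels to unitaries $U_j$, and let $\psi$ be a purification of $\rho$ together with
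all the ancillas. Put $W_j=U_j\cdots U_1$ and $A_j=W_j^\dagger M_jW_j$, so that $\norm{A_j}\le1$
and $\mu_j=\ip\psi{A_j\psi}$. A run with \emph{kick} $y\in\mathbb R^m$ applies $e^{-\ii y_jM_j}$
at time $j$. It ends in the state $W_mV(y)\psi$, where
\[
V(y)=e^{-\ii y_mA_m}\cdots e^{-\ii y_1A_1}.
\]
We drop $W_m$, since the system is then discarded. Let $H(y)=\sum_jy_jA_j$. Restricting a vector,
as in $y_J$ or $y_{<j}$, means setting its other coordinates to zero. The expected value of $M_j$
in the kicked run is
\[
F_j(y)=\ip{V(y_{<j})\psi}{A_jV(y_{<j})\psi},\qquad F_j(0)=\mu_j .
\]

\paragraph{Tail bounds.}
\begin{lemma}[\cite{Tro}]\label{lem:tropp}
For Hermitian $D\times D$ matrices $B_k$ and independent uniform signs $\sigma_k$,
\[
\Pr\Big[\big\|\textstyle\sum_k\sigma_kB_k\big\|>u\,\big\|\sum_kB_k^2\big\|^{1/2}\Big]
\le2De^{-u^2/2}.
\]
\end{lemma}

\begin{lemma}[{\cite[Proposition 2.6.1 and Corollary 4.4.8]{Ver}}]\label{lem:wigner}
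Let $W$ be a symmetric $R\times R$ matrix with independent entries on and above the diagonal.
Suppose each is an average of $Q$ independent centered variables bounded by $\kappa$. Then
$\norm W=O(\kappa(\sqrt R+u)/\sqrt Q)$ with probability at least $1-4e^{-u^2}$.
\end{lemma}

We also use two standard facts. A $1$-Lipschitz function of a standard Gaussian vector exceeds
its mean by $u$ with probability at most $e^{-u^2/2}$. The unit ball of a $k$-dimensional real
normed space contains a $1/4$-net of size at most $9^k$.

\paragraph{Technical lemmas.}
Assume $m\ge3$ and fix $L=\lceil100\log_2m\rceil$.

\begin{definition}
A vector $y\in\mathbb C^m$ is \emph{$h$-small} if there are weights $w_j\ge0$ of total at most
$h^2$ such that $\norm{H(y_J)}^2\le w(J):=\sum_{j\in J}w_j$ for every interval $J\subseteq[m]$.
\end{definition}

If $y$ is $h$-small, then so is its restriction to an interval, and $\zeta y$ is
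$|\zeta|h$-small. The sum of two $h$-small vectors is $2h$-small, with weights $2w_j+2w'_j$.

\begin{lemma}\label{lem:product}
If $y$ is $h$-small and $h\le1/L$, then
\[
\norm{V(y)-I+\ii H(y)}\le Lh^2\qquad\text{and}\qquad\norm{V(y)-I}\le2h .
\]
In particular, if $y$ is $1/(2L)$-small, then $\norm{V(\zeta y)}\le2$ for all complex
$|\zeta|\le2$.
\end{lemma}
\begin{proof}
Let $E_J=V(y_J)-I+\ii H(y_J)$. We show by induction on $k\le\lceil\log_2m\rceil$ that
$\norm{E_J}\le(2k+1)w(J)$ for intervals of length at most $2^k$. Since $2k+1\le L$ and
$L\sqrt{w(J)}\le1$, this bound implies $\norm{V(y_J)-I}\le2\sqrt{w(J)}$. For $k=0$, use
$\norm{e^X-I-X}\le\norm X^2$ for $\norm X\le1$. For the inductive step, split $J$ into halves
$J_1,J_2$. Then
\[
E_J=E_{J_1}+E_{J_2}+(V(y_{J_2})-I)(V(y_{J_1})-I),
\]
whose norm is at most $(2k-1)w(J)+4\sqrt{w(J_1)w(J_2)}\le(2k+1)w(J)$.
\end{proof}

The next lemma is the central difference formula, which was brought to quantum gradient
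estimation in~\cite{GAW}.

\begin{lemma}\label{lem:diff}
There are a distribution $\nu$ on $L$ points of $[-1,1]$ and a number $\beta\in[1/2,L^2]$ such
that every entire, matrix-valued $f$ with $\norm{f(\zeta)}\le c$ for $|\zeta|\le2$ satisfies
\[
\norm{\beta\,\E_{t\sim\nu}[f(t)-f(-t)]-f'(0)}\le2c\beta4^{-L}.
\]
\end{lemma}
\begin{proof}
For $l=\pm1,\dots,\pm L$, let $t_l=l/L$ and
$\beta_l=(-1)^{l+1}\binom{2L}{L+l}\big/\big(t_l\binom{2L}L\big)$. Then $\beta_{-l}=-\beta_l$ and
$|\beta_l|\le L$. Every polynomial $p$ of degree below $2L$ satisfies
$\sum_{l=-L}^L(-1)^l\binom{2L}{L+l}p(l)=0$. Hence, for $0\le k\le2L$, the sum
$\sum_l\beta_lt_l^k$ is $1$ if $k=1$ and $0$ otherwise. Let $\beta$ be the sum of the positive
$\beta_l$, and give each corresponding $t_l$ probability $\beta_l/\beta$. The formula is then
exact up to degree $2L$, and the case $k=1$ gives $\beta\ge1/2$. The remaining Taylor
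coefficients of $f$ have norm at most $c2^{-k}$ by Cauchy's estimate.
\end{proof}

\section{The Algorithm}

\subsection{Main Idea}

This subsection is informal. Give each time $j$ a pointer qubit in the state $\ket+$, and label
its computational basis by $x_j=\pm1$. Perform $n$ runs with the kick $\theta x$, controlled by
the pointers. As Sinha observed~\cite{Sin}, pointer $j$ sees the other pointers as random signs.
It acquires the phase $2n\theta F_j(\theta x)$, so it resolves $F_j(\theta x)$ to about
$1/(n\theta)$. To reach $n\approx\sqrt m/\epsilon$ we need $\theta\approx1/\sqrt m$.

At this strength $F_j(\theta x)$ can be far from $\mu_j$. Its even part in $x$ can be corrected
by varying the strength between runs, using Lemma~\ref{lem:diff}. Its odd part is the real
obstacle. For example, if all the early observables are the same Pauli operator, the system is
rotated by the angle $\theta\sum_jx_j$. This angle is unknown and is \emph{the same in every
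run}, so repetition does not reduce it. Making it smaller than $\epsilon$ by weakening $\theta$
is what leads to $\sqrt m/\epsilon^2$.

In the example, we could cut time into long cells and measure the sum of the $x_j$ in each cell
coarsely. This barely disturbs any one pointer. We could then multiply the coupling in cell $a$
by a known number $s_a$, chosen so that the rotations cancel. Each pointer would still record its
own signal, multiplied by $s_a$.

In general, cell $a$ moves the state by an unknown vector $v_a$, and we do not know which
directions will matter later. We can, however, measure the Gram matrix $G$ of the $v_a$ by
interfering differently kicked versions of one run. If $s$ has covariance $(I+G)^{-1}$, then each
$s_a$ is typically of order one, while $\sum_as_av_a$ has variance at most one in \emph{every}
direction, whatever the number of cells. This is the principle behind sub-Gaussian vector
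balancing~\cite{BDGL}, and a covariance bound of this form appears in the design of randomized
trials~\cite{HSSZ}. It controls only first-order effects, so we apply it in short blocks of
cells. Each block is calibrated against the state as disturbed by the earlier blocks.

\subsection{One trial}

Let $C_1$ be a large absolute integer constant, and let $C_2$ be large in terms of $C_1$. Set
\[
\theta=\frac1{6L^3\sqrt m},\qquad R=\left\lceil\frac{C_1L^5}{\epsilon^2}\right\rceil,\qquad
Q=C_1L^8R .
\]
Until the proof of Theorem~\ref{thm:alg}, assume
\begin{equation}\label{eq:large}
\sqrt m\ge C_2L^{25}\epsilon^{-8}.
\end{equation}
Then $m$ is large and $m\ge R^2$. Also, $\theta R^3Q$ and $\beta\theta/\epsilon$ are as small a
constant as we wish. We call a quantity \emph{negligible} if it is $O(m^{-50})$.

Split $[m]$ into $R^2$ consecutive \emph{cells} of length at most $2m/R^2$, and group these into
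$R$ consecutive \emph{blocks} of $R$ cells. Let $a(j)$ be the cell containing $j$. The algorithm
assigns to block $b$ a real $R\times R$ matrix $\Sigma_b$ with $0\prec\Sigma_b\preceq I$ and
diagonal entries at least $1/2$. To \emph{draw multipliers} for the block is to set
$s^b=\Sigma_b^{1/2}\sigma$, where $\sigma$ is a fresh vector of uniform signs. This gives one
number $s_a$ for each cell, and, given $\Sigma_b$,
\begin{equation}\label{eq:moments}
\tfrac12\le\E s_a^2\le1,\qquad\E s_a^4\le3(\E s_a^2)^2,\qquad\|s^b\|^2\le R .
\end{equation}
Define the following kicks, which are functions of the pointer string $x$:
\[
y_j=\theta s_{a(j)}x_j,\qquad z^a=\theta R\,x\ \text{ restricted to cell }a .
\]
We write $y^b$ and $y^{<b}$ for the restrictions of $y$ to block $b$ and to the blocks before it.

A \emph{trial} takes guesses $c_1,\dots,c_m$ and a scale $\Delta\in[\epsilon,1]$.
\begin{enumerate}
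\item Prepare the $m$ pointers in the state $\ket+$.
\item \emph{Calibration.} For $b=1,\dots,R$ in turn:
\begin{enumerate}
\item For each pair $a\le a'$ of cells in block $b$, repeat the following $Q$ times. Draw
multipliers for the earlier blocks, independent $t,\tau,\tau'\sim\nu$, and uniform signs $e,e'$.
Prepare a control qubit in $\ket+$. Perform a run with kick $ty^{<b}+e\tau z^a$ if the control is
$0$, and $ty^{<b}+e'\tau'z^{a'}$ if it is $1$. Measure Pauli $X$ on the control, with outcome
$o$, and record $4\beta^2ee'o$.
\item Let $\hat G$ be the symmetric matrix of average records, and let $\Gamma=\hat G+\frac54I$.
If $\Gamma\succeq I$ and all $\Gamma_{aa}\le2$, set $\Sigma_b=\Gamma^{-1}$. Otherwise set
$\Sigma_b=I$.
\end{enumerate}
\item \emph{Recording.} Draw multipliers for all blocks, once. Perform
$N=\lfloor\beta/(\theta\Delta)\rfloor$ runs, each with kick $ty$ for a fresh $t\sim\nu$.
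\item Let $\omega=N\theta/\beta$. For each $j$, multiply the $x_j=+1$ component of pointer $j$ by
$e^{\ii\omega s_{a(j)}c_j}$ and measure Pauli $Y$, with outcome $o_j$. Output
$\xi_j=s_{a(j)}o_j$.
\end{enumerate}
Step 2(b) meets the requirements on $\Sigma_b$, because $(\Gamma^{-1})_{aa}\ge1/\Gamma_{aa}$.

Steps 2 and 3 use the pointers only as controls. In the next three subsections we therefore treat
$x$ as a classical, uniformly random string. We return to the coherence of the pointers in
Section~\ref{sec:combine}.

\subsection{The size of the kicks}

Call $x$ \emph{good} if $\norm{H(x_J)}\le L\sqrt{|J|}$ for every interval $J$.

\begin{lemma}\label{lem:small}
Suppose that the $A_j$ act in dimension at most $(m+1)^L$. Then $x$ is good except with
negligible probability. Fix a good $x$ and any admissible matrices $\Sigma_b$. Then each $z^a$ is
$1/(4L)$-small. Moreover, except with negligible probability over the multipliers, $y$ is
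$1/(4L)$-small and each $y^b$ is $1/(4L\sqrt R)$-small.
\end{lemma}
\begin{proof}
The quantity $2m^2(m+1)^Le^{-L^2/2}$ is negligible, so we may apply Lemma~\ref{lem:tropp} with
$u=L$ to all intervals at once. This proves the first claim. For $z^a$, put the weight
$(\theta RL)^2$ on each time in cell $a$.

For an interval $J$, let $P_a$ be $H$ applied to the restriction of $x_J$ to cell $a$, and let
$\Sigma=\bigoplus_b\Sigma_b$. Then $H(y_J)=\theta\sum_k\sigma_kB_k$ with
$B_k=\sum_a(\Sigma^{1/2})_{ak}P_a$. Since $\Sigma\preceq I$,
\[
\sum_kB_k^2=\sum_{a,a'}\Sigma_{aa'}P_aP_{a'}\preceq\sum_aP_a^2\preceq L^2|J|\,I .
\]
So, except with negligible probability, $\norm{H(y_J)}\le\theta L^2\sqrt{|J|}$ for all $J$. The
weights $w_j=\theta^2L^4=1/(36L^2m)$ give the remaining claims.
\end{proof}

In particular, the kick in any given run is $1/(2L)$-small except with negligible probability.
The assumption on the dimension costs nothing.

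\begin{lemma}\label{lem:dim}
Let $\Pi$ project onto the span of the vectors $A_{j_1}\cdots A_{j_k}\psi$ with $0\le k\le L$,
which has dimension at most $(m+1)^L$. Replacing each $A_j$ by $\tilde A_j=\Pi A_j\Pi$ changes
the output distribution of a trial by $O(1/m)$ in total variation.
\end{lemma}
\begin{proof}
Let $\tilde V$ be defined from the $\tilde A_j$. Let $g\in[-1,1]^m$ be a kick that is
$1/(2L)$-small for the $\tilde A_j$. By Duhamel's formula,
\[
\|V(g)\psi-\tilde V(g)\psi\|\le\sum_j\max_{0\le u\le1}
\|(A_j-\tilde A_j)\tilde V(g^{j,u})\psi\|,
\qquad g^{j,u}=(g_1,\dots,g_{j-1},ug_j,0,\dots,0).
\]
By convexity of the norm, $g^{j,u}$ is also $1/(2L)$-small. By Lemma~\ref{lem:product}, the $k$th
Taylor coefficient of $\zeta\mapsto\tilde V(\zeta g^{j,u})\psi$ has norm at most $2^{1-k}$. For
$k<L$ it is annihilated by $A_j-\tilde A_j$, by the choice of $\Pi$. Hence the sum is at most
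$8m2^{-L}$, which is negligible.

Now purify the trial and replace its runs one at a time. All kicks lie in $[-1,1]^m$, and
Lemma~\ref{lem:small} holds whatever the $\Sigma_b$ are. So each replacement moves the state by a
vector of negligible squared norm. There are fewer than $m^2$ runs.
\end{proof}

In the next two subsections we assume that this replacement has been made, and we drop the
tildes.

\subsection{Accuracy of the calibration}

Fix $x$ and $\Sigma_1,\dots,\Sigma_{b-1}$. For cells $a,a'$ in block $b$, define
\[
\phi_b=V(ty^{<b})\psi,\qquad v_a=-\ii H(z^a)\phi_b,\qquad
G_b(t)_{aa'}=\E_{s^{<b}}\re\ip{v_a}{v_{a'}} .
\]
Each $G_b(t)$ is positive semidefinite. Let $G_b=\E_{t\sim\nu}G_b(t)$.

\begin{lemma}\label{lem:cal}
If $x$ is good, then except with negligible probability, $G_b\preceq\Sigma_b^{-1}$ for all $b$.
\end{lemma}
\begin{proof}
Given the random choices in a calibration run, the outcome $o$ has mean
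$\re\ip{V(e\tau z^a)\phi_b}{V(e'\tau'z^{a'})\phi_b}$. By Lemmas~\ref{lem:product}
and~\ref{lem:diff}, the operator $2\beta\,\E_{e,\tau}[eV(e\tau z^a)]$ is negligibly far from
$-\ii H(z^a)$. So each entry of $\E\hat G-G_b$ is negligible. The records are independent and
bounded by $4L^4$. Lemma~\ref{lem:wigner} with $u=\sqrt L\le\sqrt R$ therefore gives
$\|\hat G-G_b\|\le1/4$, except with probability $4e^{-L}$.

On this event $\Gamma\succeq G_b+I$. Also $\Gamma_{aa}\le2$, because $\norm{v_a}\le1/(4L)$. Thus
$\Sigma_b^{-1}=\Gamma\succeq G_b$. A union bound over the blocks completes the proof.
\end{proof}

\subsection{Bounding the drift of the expected values}

We will see that pointer $j$ records the number
\[
\bar F_j(y)=2\beta\,\E_{t\sim\nu}[tF_j(ty)] .
\]

\begin{lemma}\label{lem:drift}
Over the choice of $x$, the calibration, and the multipliers of Step 3,
\[
\E(\bar F_j(y)-\mu_j)^2=O(L^5/R)=O(\epsilon^2/C_1).
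\]
\end{lemma}
\begin{proof}
Since $|\bar F_j|\le2L^2$, events of negligible probability can be ignored. Fix a good $x$ and
matrices $\Sigma_b$ satisfying the conclusion of Lemma~\ref{lem:cal}. The vectors
$s^1,\dots,s^R$ are now independent and symmetric. Write
\[
\bar F_j(y)=\beta\,\E_t\big[t(F_j(ty)+F_j(-ty))\big]+\beta\,\E_t\big[t(F_j(ty)-F_j(-ty))\big].
\]
The function $\zeta\mapsto\zeta\ip{V(\bar\zeta y_{<j})\psi}{A_jV(\zeta y_{<j})\psi}$ is entire,
and its derivative at $0$ is $\mu_j$. When $y$ is $1/(2L)$-small, it is bounded by $8$ for
$|\zeta|\le2$. By Lemma~\ref{lem:diff}, the first term is then negligibly far from $\mu_j$. Since
$y$ and $-y$ have the same distribution, the second term has mean square at most
$4\beta^2\,\E_t\Var_sF_j(ty)$. It remains to show that
\begin{equation}\label{eq:var}
\E_t\Var_sF_j(ty)=O(L/R).
\end{equation}

Fix $t$. Let $b_0$ be the block containing $j$, and let $f=\ip{\phi_{b_0}}{A_j\phi_{b_0}}$. This
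omits only the kicks inside block $b_0$, so $\E_s(F_j(ty)-f)^2=O(1/R)$ by
Lemmas~\ref{lem:product} and~\ref{lem:small}. Reveal the multipliers \emph{backwards in time}.
By orthogonality of martingale differences,
\begin{equation}\label{eq:mart}
\Var_sf=\sum_{b<b_0}\E_{s^{>b}}\Var_{s^b}\big(\E_{s^{<b}}f\big).
\end{equation}
Fix $b$ and $s^{>b}$. Then $f=\ip{V(ty^b)\phi_b}{OV(ty^b)\phi_b}$, where $O$ is Hermitian,
$\norm O\le1$, and $O$ does not depend on $s^{\le b}$. Since
$-\ii H(y^b)\phi_b=R^{-1}\sum_as_av_a$, with the sum over the cells of block $b$, we can write
\[
f=\ip{\phi_b}{O\phi_b}+\frac{2t}R\sum_as_a\re\ip{O\phi_b}{v_a}+r .
\]
Here $|r|\le4$ always, by~\eqref{eq:moments}. When $y^b$ is $h$-small with $h=1/(4L\sqrt R)$,
Lemma~\ref{lem:product} gives $|r|\le2Lh^2+4h^2\le1/R$. Hence $\E r^2\le2/R^2$.

Put $q_a=\E_{s^{<b}}\re\ip{O\phi_b}{v_a}$. Neither $q$ nor $\ip{\phi_b}{O\phi_b}$ depends on
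$s^b$, whose covariance is $\Sigma_b$. Therefore
\[
\Var_{s^b}\big(\E_{s^{<b}}f\big)\le\frac{8\,q^{\mathsf T}\Sigma_bq+4}{R^2}.
\]
For every real vector $u$, the Cauchy--Schwarz inequality gives
$(u^{\mathsf T}q)^2\le\E_{s^{<b}}\norm{\sum_au_av_a}^2=u^{\mathsf T}G_b(t)u$. Thus
\[
qq^{\mathsf T}\preceq G_b(t)\preceq\frac{G_b}{\nu(t)}\preceq\frac{\Sigma_b^{-1}}{\nu(t)},
\]
and so $q^{\mathsf T}\Sigma_bq\le1/\nu(t)$, whatever $O$ is. The sum~\eqref{eq:mart} has fewer
than $R$ terms, and $\E_t[1/\nu(t)]=L$. This proves~\eqref{eq:var}.
\end{proof}

\subsection{Putting the pieces together}\label{sec:combine}

\begin{lemma}\label{lem:trial}
The output of a trial satisfies $\E\xi_j^2\le1$. If $\Delta/2\le|\mu_j-c_j|\le\Delta$, then
$\E\xi_j$ has the sign of $\mu_j-c_j$, and $|\E\xi_j|\ge1/32$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:moments}. For the second, we modify the trial in two ways.
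We make the replacement of Lemma~\ref{lem:dim}. We also let the calibration use, in place of
pointer $j$, a classical uniform sign $x'_j$ that is drawn once.

The second modification changes a run by at most twice the magnitude of the $j$th coordinate of
its kick, in operator norm. This magnitude is at most $\theta R$ in the $RQ$ runs that probe cell
$a(j)$. Its mean is at most $\theta$ in each of the other calibration runs, of which there are at
most $R^3Q$. So the two modifications change the output distribution by
$\eta\le4\theta R^3Q+O(1/m)$ in total variation. Both distributions have $\E\xi_j^2\le1$, so
$\E\xi_j$ changes by at most $2\sqrt\eta\le1/100$.

In the modified trial, pointer $j$ is still in the state $\ket+$ when Step 3 begins. Measuring
the other pointers in the computational basis at the start does not affect the distribution of
$\xi_j$. Their values, together with $x'_j$, form a classical uniform string. Since $\bar F_j(y)$
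does not depend on $y_j$, Lemma~\ref{lem:drift} applies.

Condition on this string, the calibration and the multipliers, and write $s=s_{a(j)}$. Each
recording run multiplies the $(+1,-1)$ entry of the density matrix of pointer $j$ by
\[
\chi=\E_t\ip{V(ty_{<j})\psi}{e^{-2\ii t\theta sA_j}V(ty_{<j})\psi},
\]
because the later kicks cancel in the inner product. Both $\chi$ and
$e^{-\ii\theta s\bar F_j(y)/\beta}$ are within $2\theta^2s^2$ of
$1-\ii\theta s\bar F_j(y)/\beta$, and both have modulus at most $1$. Hence
$|\chi^N-e^{-\ii\omega s\bar F_j(y)}|\le4N\theta^2s^2$. The conditional mean of $o_j$ is
therefore within $4N\theta^2s^2$ of $\sin(\omega s(\bar F_j(y)-c_j))$.

Put $u=\omega(\mu_j-c_j)$. As $1/(2\Delta)\le\omega\le1/\Delta$, we have $1/4\le|u|\le1$.
Removing the conditioning,
\[
\big|\E\xi_j-\E[s\sin(us)]\big|
\le\omega\sqrt{\E s^4}\sqrt{\E(\bar F_j(y)-\mu_j)^2}+4N\theta^2\,\E|s|^3
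=O\big(C_1^{-1/2}+\beta\theta/\epsilon\big),
\]
which is at most $1/100$. Finally, $|\sin v-v|\le|v|^3/6$. Given the $\Sigma_b$, the
bounds~\eqref{eq:moments} then yield
\[
\operatorname{sign}(u)\,\E[s\sin(us)]\ge|u|\,\E s^2-\tfrac12|u|^3(\E s^2)^2
\ge\tfrac12|u|\,\E s^2\ge\tfrac1{16}.
\]
The claim follows because $1/16-2/100>1/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
First assume~\eqref{eq:large}. We maintain the invariant $|\mu_j-c_j|\le\Delta$ for all $j$,
starting from $c_j=0$ and $\Delta=1$. While $\Delta>\epsilon$, perform $O(\log(m/\delta))$
independent trials, and estimate each $\E\xi_j$ to within $1/64$ by the median of means. Move
$c_j$ by $\Delta/4$ in the direction of the sign of this estimate, and replace $\Delta$ by
$3\Delta/4$. If $|\mu_j-c_j|\le\Delta/2$, either direction preserves the invariant. Otherwise the
direction is correct by Lemma~\ref{lem:trial}, and the invariant is again preserved. There are
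$O(\log(1/\epsilon))\le m$ stages, so a union bound gives failure probability at most $\delta$.

A trial uses at most $R^3Q+N=O(L^5\sqrt m/\Delta)$ runs. Summing over the stages gives
\[
n=O\!\left(\frac{\sqrt m}\epsilon\,\log^5m\,\log\frac m\delta\right).
\]
If~\eqref{eq:large} fails, append fictitious times with $M_j=0$ until it holds. They need no
pointers or gates, and the new length is $\tilde O(m+\epsilon^{-16})$. This gives the stated
number of runs.

The memory consists of the pointers and one control qubit. Coordinate $j$ of every kick depends
only on pointer $j$, the control qubit and classical data, so the gates have the stated form. The
classical work consists of sampling, averaging, and inverse square roots of $R\times R$ matrices.
\end{proof}

\section{The Lower Bound for Experiments}

The hard experiment checks after each pause whether it was disturbed, and stops working if it
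was. This is the mechanism of the Elitzur--Vaidman bomb, which Lin and Lin~\cite{LL} made into a
query model. A run can die only once, and this limits the total information it gives about all
$m$ times.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The system consists of an accessible qubit, a hidden partner qubit, and a hidden flag that starts
as \emph{alive}. Let $\varphi_a=\cos a\ket{00}+\sin a\ket{11}$. The unknown parameter is
$\alpha\in[\pi/6,\pi/3]^m$. If $j>1$ and the run is alive, the channel $\Phi_j$ tests whether the
pair is in the state $\varphi_{\alpha_{j-1}}$, and sets the flag to \emph{dead} if it is not. In
all cases it then resets the pair, to $\varphi_{\alpha_j}$ if the run is alive and to $\ket{00}$
if it is dead. Each $M_j$ is Pauli $Z$ on the accessible qubit, so $\mu_j=\cos2\alpha_j$. Without
affecting the output, we complete all runs and add a test after the last pause.

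Let $p_{r,j}$ be the probability that run $r$ dies at the test following pause $j$. Then
$\sum_jp_{r,j}\le1$. Let $J=|11\rangle\langle00|-|00\rangle\langle11|$, so that
$\varphi_a=e^{aJ}\ket{00}$. Implement the test for $\varphi_a$ as $e^{-aJ}$ followed by
operations that do not depend on $a$. Purify the whole interaction, and let $\Psi_\alpha$ be its
final state.

In each run, $\alpha_j$ enters through one preparation and one test. The derivative of the
preparation is
\[
\varphi_a'=(I\otimes K_a)\varphi_a,\qquad K_a=\operatorname{diag}(-\tan a,\cot a).
\]
The operator $K_a$ acts on the hidden qubit, so it commutes with everything that happens before
the test. Thus $\partial_j\Psi_\alpha$ is a sum of $n$ terms. In the $r$th term, the operator
$I\otimes K_{\alpha_j}-J$ is inserted, together with the projector onto \emph{alive}, just before
that test in run $r$. This operator annihilates $\varphi_{\alpha_j}$ and has norm at most
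$\sqrt3+1<3$. So the $r$th term has norm at most $3\sqrt{p_{r,j}}$, and
\[
\sum_j\norm{\partial_j\Psi_\alpha}^2\le9n\sum_{r,j}p_{r,j}\le9n^2 .
\]

Let $P_\alpha$ be the distribution of the algorithm's classical record, and let
$\mathcal I_j(\alpha)=\sum_o(\partial_jP_\alpha(o))^2/P_\alpha(o)$ be its Fisher information,
with the sum over the support. Write $P_\alpha(o)=\norm{\Pi_o\Psi_\alpha}^2$ for orthogonal
projectors $\Pi_o$. Then
$|\partial_jP_\alpha(o)|\le2\sqrt{P_\alpha(o)}\norm{\Pi_o\partial_j\Psi_\alpha}$, and hence
\begin{equation}\label{eq:fisher}
\sum_j\mathcal I_j(\alpha)\le36n^2 .
\end{equation}
If only classical information passes between runs, apply~\eqref{eq:fisher} with $n=1$ to each
run, conditioned on the earlier record. The chain rule for Fisher information then gives
$\sum_j\mathcal I_j(\alpha)\le36n$.

On the other hand, changing $\alpha_j$ by $2\epsilon$ changes $\mu_j$ by at least
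$2\sqrt3\,\epsilon>2\epsilon$. For a correct algorithm it must therefore change $P_\alpha$ by at
least $1/3$ in total variation. Since $\sum_o|\partial_jP_\alpha(o)|\le\sqrt{\mathcal I_j}$, the
integral of $\sqrt{\mathcal I_j}$ over any such segment is at least $2/3$. The interval
$[\pi/6,\pi/3]$ contains at least $\pi/(24\epsilon)$ non-overlapping segments of length
$2\epsilon$. So for uniform $\alpha$ we have $\E\sqrt{\mathcal I_j}\ge1/(6\epsilon)$, and hence
$\E\sum_j\mathcal I_j\ge m/(36\epsilon^2)$. Comparing this with the two upper bounds proves both
claims.
\end{proof}

\section{The Lower Bound for a Fixed State}

We prove Theorem~\ref{thm:static} in the following generous model. Each copy sits at its own
\emph{site}, which has unlimited private workspace. The algorithm has a central processor, which
is also unlimited. In a \emph{read}, the processor sends some qubits and a classical message to
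one site. The site applies any operation to everything it holds, and replies in the same way. The
order of the reads and the numbers of qubits sent are fixed, and each site sends and receives at
most $q$ qubits in total.

\subsection{The observables}

\begin{lemma}\label{lem:random}
For $d\ge\max\{20,m\}$, there are traceless Hermitian $d\times d$ matrices $M_1,\dots,M_m$ with
$\norm{M_j}\le1$ and $\Tr M_j^2\ge d/288$, such that every $d\times r$ isometry $U$ with
$r\le d/m$ satisfies
\[
\sum_j\|U^\dagger M_jU\|_F^2\le r .
\]
\end{lemma}
\begin{proof}
Let the $Y_j$ be independent standard Gaussian vectors in the space of traceless Hermitian
matrices with the Frobenius norm. For $d\times r$ contractions $U,U'$, put
$\Lambda(U,U')=(\sum_j\|U^\dagger Y_jU'\|_F^2)^{1/2}$. This is a $1$-Lipschitz function of
$(Y_j)$. Its mean is at most $r\sqrt m\le\sqrt{dr}$, since every entry of $U^\dagger Y_jU'$ has
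mean square at most $1$.

Take a $1/4$-net of the contractions in operator norm, of size at most $9^{2dr}$. Except with
probability $9^{4dr}e^{-25dr/2}\le e^{-3dr}$, we have $\Lambda\le6\sqrt{dr}$ on all pairs from
the net. As $\Lambda$ is a seminorm in each argument, its supremum is then at most $12\sqrt{dr}$.
By Chebyshev's inequality, all the $Y_j$ satisfy $\norm{Y_j}_F^2\ge d^2/2$, except with
probability $9m/d^2<1/2$. So these events hold together, for all $r\le d/m$, with positive
probability. Set $M_j=Y_j/(12\sqrt d)$. The case $r=1$ gives $\norm{M_j}\le1$.
\end{proof}

Let $\gamma=600\epsilon\le1/2$, $\rho_0=I/d$ and $\rho_j=(I+\gamma M_j)/d$. The expected values
of $M_j$ in $\rho_0$ and $\rho_j$ differ by more than $2\epsilon$. For every $j$, a correct
algorithm's outputs on these two states are therefore at total variation distance at least $1/3$.

\subsection{One site}

The Bures distance $\mathrm B(\sigma,\sigma')$ is the least distance between purifications of
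$\sigma$ and $\sigma'$. Equivalently, it is the least value of $\norm{S-S'}_F$ with
$SS^\dagger=\sigma$ and $S'S'^\dagger=\sigma'$. We bound it with a triangular factorization, by
analogy with the proof of Talagrand's transportation inequality~\cite{Tal}.

\begin{lemma}\label{lem:narrow}
If a channel $\mathcal N$ has Kraus operators of rank at most $d/m$, then
\[
\sum_{j=1}^m\mathrm B(\mathcal N(\rho_j),\mathcal N(\rho_0))^2\le\gamma^2 .
\]
\end{lemma}
\begin{proof}
Take a Kraus operator with thin singular value decomposition $K=WDU^\dagger$, where
$D^2=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_r)$, and put $\lambda_{r+1}=0$. Factor
$I+\gamma U^\dagger M_jU=CC^\dagger$, with $C$ lower triangular with positive diagonal. The
matrices $S_j=WDC/\sqrt d$ and $S_0=WD/\sqrt d$ satisfy $S_jS_j^\dagger=K\rho_jK^\dagger$ and
$S_0S_0^\dagger=K\rho_0K^\dagger$.

Let $C_k$ be the leading $k\times k$ block of $C$. It contains all nonzero entries of the first
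$k$ rows, so summation by parts gives
\[
d\norm{S_j-S_0}_F^2=\sum_k(\lambda_k-\lambda_{k+1})\norm{C_k-I}_F^2 .
\]
For the same reason, $C_kC_k^\dagger=I+Z$ with $Z=\gamma U_k^\dagger M_jU_k$, where $U_k$
consists of the first $k$ columns of $U$. Apply $c\ge1+\ln c$ to the diagonal of $C_k$, and then
$z-\ln(1+z)\le z^2$ for $|z|\le1/2$ to the eigenvalues of $Z$. This yields
\[
\norm{C_k-I}_F^2=2k+\Tr Z-2\Tr C_k\le\Tr Z-\ln\det(I+Z)\le\norm Z_F^2 .
\]
By Lemma~\ref{lem:random}, the sum of the right side over $j$ is at most $\gamma^2k$. Therefore
$\sum_j\norm{S_j-S_0}_F^2\le\gamma^2\Tr(K^\dagger K)/d$. Place the factors for all the Kraus
operators side by side, and use $\sum_KK^\dagger K=I$.
\end{proof}

\subsection{All sites}

When sites are revisited, we cannot simply change the copies one at a time, because the messages
that a site receives would then depend on $j$. We use the cut-and-paste argument of Jain,
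Radhakrishnan and Sen~\cite{JRS} instead.

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Purify the protocol. Each site holds the purification of its copy, and keeps an untouched record
of the classical messages it sends and receives. Step $t\in[T]$ is an isometry $U_t$ on the
processor and on one site $i_t$. Fix $j$. Consider the global state after $t$ steps in three
situations. It is $\Psi_t$ if all sites start with $\rho_0$, it is $\Psi^i_t$ if site $i$ alone
is changed to $\rho_j$, and it is $\Psi^*_t$ if all sites start with $\rho_j$.

Let $\mathcal N_t$ be the channel from the copy at site $i_t$ to everything outside that site
after step $t$, when all other sites start with $\rho_0$. It does not depend on $j$. As in the
Yao--Kremer decomposition~\cite{Kre}, expand each qubit that crosses the boundary of the site in
the computational basis. The isometry that implements $\mathcal N_t$ then takes the form
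\[
v\longmapsto\sum_c\sum_w\big(\ket c\otimes E_{c,w}v\big)_{\text{site}}
\otimes(\eta_{c,w})_{\text{outside}} .
\]
Here $c$ is the site's classical record, $w$ ranges over at most $2^q$ strings, the $E_{c,w}$ are
linear maps, and the vectors $\eta_{c,w}$ do not depend on $v$. Trace out the site in a basis in
which $c$ is definite. The resulting Kraus operators have rank at most $2^q\le d/m$. By
Lemma~\ref{lem:narrow} and the Cauchy--Schwarz inequality, the average over $j$ of
\[
\delta_t=\mathrm B(\mathcal N_t(\rho_j),\mathcal N_t(\rho_0))
\]
is at most $\gamma/\sqrt m$.

We now define unitaries $W^i_t$ on site $i$. Let $W^i_0$ map the purification of $\rho_0$ to that
of $\rho_j$. For $i=i_t$, Uhlmann's theorem provides $W^i_t$ with
$\|\Psi^i_t-W^i_t\Psi_t\|=\delta_t$. For $i\ne i_t$, put $W^i_t=W^i_{t-1}$. This unitary commutes
with $U_t$, so the distance $\|\Psi^i_t-W^i_t\Psi_t\|$ does not change at such a step.

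Let $e_t=\|\Psi^*_t-(\bigotimes_iW^i_t)\Psi_t\|$, so that $e_0=0$. Take $i=i_t$. Since $U_t$
commutes with the unitaries on the other sites,
\begin{align*}
e_t&\le e_{t-1}+\|U_tW^i_{t-1}\Psi_{t-1}-W^i_t\Psi_t\|\\
&\le e_{t-1}+\|W^i_{t-1}\Psi_{t-1}-\Psi^i_{t-1}\|+\|\Psi^i_t-W^i_t\Psi_t\| .
\end{align*}
The last term is $\delta_t$. The middle term is $\delta_{t'}$, where $t'$ is the previous read of
the same site, or $0$ if there was none. Hence $e_T\le2\sum_t\delta_t$.

The unitaries $W^i_T$ do not act on the processor. So the outputs on $\rho_0$ and $\rho_j$ are
within $e_T$ in total variation, and $e_T\ge1/3$ for every $j$. Averaging over $j$ gives
$1/3\le2T\gamma/\sqrt m$, that is, $T\ge\sqrt m/(3600\epsilon)$.
\end{proof}

\end{document}
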